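# Approximate Kernel Selection via Analytic Continuation: Polylogarithmically Many Gaussian Widths Suffice in Every Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*— Kernel selection algorithms evaluate a criterion on a finite list of kernels, at a cost proportional to the length of the list. We determine, up to one logarithmic factor, how long the list must be to represent a continuous range of Gaussian widths. Previous bounds grow polynomially with the input dimension or with $1/\mu$, where $\mu$ is the regularization parameter. We prove that, for every data set in every dimension, the inverse of the regularized Gaussian kernel matrix is analytic and bounded in a sector of complex widths of angle $\Omega(1/\log^2(1/\mu))$. Consequently, $O(\log^2(1/\mu)/\sqrt\varepsilon)$ widths per octave contain an $\varepsilon$-optimal one, and we show that $\Omega(\log(1/\mu)/\sqrt\varepsilon)$ are necessary. The trained model at every width can be recovered to precision $\varepsilon$ from $O(\log^2(1/\mu)\log(1/(\varepsilon\mu)))$ trainings per octave. A data-dependent list of polylogarithmic length covers all widths in $(0,\infty)$. These properties are not shared by all smooth radial kernels: for the average of two Gaussians, polynomially many candidates are necessary.**

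***Index Terms*— Approximate consistency, Gaussian kernel, grid search, kernel selection, solution path.**

## I. Introduction

A kernel method can only be as good as its kernel, and the kernel is usually chosen from data. The most common case is the choice of the width parameter $\gamma$ in $\kappa_\gamma(x,x')=\exp(-\gamma\|x-x'\|^2)$. The standard procedure evaluates a selection criterion on a short geometric grid and keeps the best value [2].

Ding *et al.* [1] observed that a criterion need not be computed exactly in order to identify a good kernel. They called this the approximability of kernel selection, and they gave algorithms that replace each of $N$ prescribed kernel matrices by an approximation. The running time is proportional to $N$, and the guarantees concern only the prescribed kernels. The list is therefore a second approximation, and its error is not analyzed.

This error is not obviously small. The criteria involve $(\mathbf K_\gamma+\mu l\mathbf I)^{-1}$, where $l$ is the sample size and $\mu$ is typically a negative power of $l$. In high dimension, a relative change of order $\sqrt\mu$ in $\gamma$ can change a quadratic form of this matrix by a constant factor. A good width might thus occupy a polynomially narrow interval that any practical grid would miss.

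We prove that this never happens for the Gaussian kernel, although it does happen for the average of two Gaussian kernels. With $k\approx\log(1/\mu)$, the results are as follows. The upper bounds assume nothing about the dimension, the diameter, the distribution, or the spectrum of the data.

1. Gaussian kernel matrices whose metrics differ by a relative amount $O(1/k^2)$ are spectrally equivalent after regularization and a diagonal scaling (Theorem 1). Hence $\det(\mathbf K_\gamma+\mu l\mathbf I)$ has no zeros in a sector of angle $\Omega(1/k^2)$, and the inverse is bounded there (Theorem 2).
2. A fixed grid with $O(k^2/\sqrt\varepsilon)$ widths per octave is $\varepsilon$-optimal for both criteria of [1] (Theorem 3). For the first criterion, $\Omega(k/\sqrt\varepsilon)$ are necessary (Theorem 6).
3. The inverse at every width is, up to relative error $\varepsilon$, a data-independent linear combination of $O(k^2\log(1/\varepsilon))$ inverses per octave (Theorem 4).
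4. A list of $O(\varepsilon^{-3/2}\log^4(1/(\varepsilon\mu)))$ widths, computed without the labels, competes with all $\gamma\in(0,\infty)$ (Theorem 5).
5. For the family $(\kappa_\gamma+\kappa_{2\gamma})/2$, a fixed grid needs $\Omega(\mu^{-1/4})$ widths in one octave, even for constant accuracy (Theorem 7).

Sections II and III discuss earlier work. Section IV states the criteria. Section V proves the structural theorems, and Section VI derives the selection algorithms. Section VII gives the lower bounds, and Section VIII concludes.

## II. Related Work

Two general arguments control the effect of the width. The first is the inclusion between Gaussian reproducing kernel Hilbert spaces (RKHSs) on $\mathbb R^d$ [3], which gives $\mathbf K_\gamma\preceq(\gamma'/\gamma)^{d/2}\mathbf K_{\gamma'}$ for $\gamma\le\gamma'$. It justifies a grid with $O(d/\varepsilon)$ widths per octave. Statistical analyses of width selection such as [4]–[6] also work in a fixed dimension.

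The second argument differentiates the inverse and bounds each factor by its norm. It is independent of $d$ but polynomial in $1/\mu$. Path-following algorithms for kernel parameters [7], [8] track the solution as the width varies, and their step bounds, where available, involve problem-dependent constants. To our knowledge, no earlier bound is independent of the dimension and diameter of the data and subpolynomial in $1/\mu$.

The kernel matrix itself is easy to expand in its parameters, as is done in parameter-dependent low-rank approximation [9]. Its inverse is harder because it has poles at complex widths. Such poles were studied numerically for radial basis function interpolation by Fornberg and Wright [10]. Theorem 2 gives a region that is free of them for all data.

## III. Relations to Previous Works

The two criteria and the use of additive error as the measure of approximate consistency come from [1]. That work compares exact and approximate matrices at one width. We compare different widths, so the two kinds of guarantee can be combined.

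Modern Nyström guarantees take the form of spectral approximation of the regularized matrix [11]. Remark 1 shows that spectral approximation alone cannot give our results, because a diagonal scaling is unavoidable.

The factorization $e^{-\|x-x'\|^2/2}=e^{-\|x\|^2/2}e^{x\cdot x'}e^{-\|x'\|^2/2}$ and its Fock space are classical [3], [12]. Diagonal scalings are also known to absorb high-dimensional noise in Gaussian kernel matrices [13]. For data within a few widths of one point, the factorization supplies the scaling that we need. General data have no such point. Our two new steps are a scaling that works near many centers at once (Lemma 2) and a principle that converts local bounds into a global one (Lemma 1). The first uses the Segal–Bargmann transform [12]. The second uses the standard moment inequality for symmetric operators.

## IV. Kernel Selection Criteria

The data are $x_1,\dots,x_l\in\mathbb R^d$ and $\mathbf y\in[-M,M]^l$. Points may repeat, and $d$ is arbitrary. We fix $\mu\in(0,1]$ and put

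$$k=\lceil 2+\log(1/\mu)\rceil .$$

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. All implied constants are absolute, and matrix norms are operator norms. Define

$$\mathbf A_\gamma=\frac1l\mathbf K_\gamma=\frac1l\big[e^{-\gamma\|x_i-x_j\|^2}\big]_{i,j},\qquad \mathbf R_\gamma=\mu(\mathbf A_\gamma+\mu\mathbf I)^{-1}.$$

Kernel ridge regression returns $f_\gamma=\sum_i\alpha_i\kappa_\gamma(x_i,\cdot)$ with $\boldsymbol\alpha=\mathbf R_\gamma\mathbf y/(\mu l)$. The regularized empirical error criterion of [1] is

$$\mathcal C_{\rm ree}(\gamma)=\min_f\Big\{\frac1l\sum_i(f(x_i)-y_i)^2+\mu\|f\|^2\Big\}=\frac1l\mathbf y^{\rm T}\mathbf R_\gamma\mathbf y, \tag{1}$$

where $f$ ranges over the RKHS of $\kappa_\gamma$. For noiseless outputs $\dot{\mathbf y}\in[-M,M]^l$ and noise variance $\sigma^2$, the in-sample prediction error criterion is

$$\mathcal C_{\rm ipe}(\gamma)=\frac1l\dot{\mathbf y}^{\rm T}\mathbf R_\gamma^2\dot{\mathbf y}+\frac{\sigma^2}l\operatorname{trace}\big((\mathbf I-\mathbf R_\gamma)^2\big). \tag{2}$$

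We also allow the whole metric to vary. For a complex symmetric $d\times d$ matrix $T$, let

$$\mathbf A(T)=\frac1l\Big[\exp\big(-\tfrac12(x_i-x_j)^{\rm T}(I+T)(x_i-x_j)\big)\Big]_{i,j},\qquad\mathbf A=\mathbf A(0).$$

Every Gaussian kernel, isotropic or not, is brought to the form $\mathbf A(0)$ by a linear transformation of the data.

## V. Approximate Consistency Across Widths

*Theorem 1:* There are absolute constants $c_0,C_0>0$ with the following property. If $\|T\|\le c_0/k^2$, then there are a diagonal matrix $\mathbf D$ and a matrix $\mathbf E$ such that

$$\mathbf D(\mathbf A(T)+\mu\mathbf I)\mathbf D=(\mathbf A+\mu\mathbf I)^{1/2}(\mathbf I+\mathbf E)(\mathbf A+\mu\mathbf I)^{1/2} \tag{3}$$

and $\|\mathbf D-\mathbf I\|,\|\mathbf E\|\le C_0k^2\|T\|$. Both matrices are real when $T$ is real.

*Theorem 2:* There is an absolute constant $c_1>0$ such that, with $\omega=c_1/k^2$, the matrix $\mathbf A_\gamma+\mu\mathbf I$ is invertible and

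$$\|\mathbf R_\gamma\|\le2$$

for every data set and every complex $\gamma\neq0$ with $|\arg\gamma|\le\omega$.

*Remark 1:* The matrix $\mathbf D$ cannot be omitted. Let $l\ge1/\mu$ be even, and take $l/2$ copies of the origin and $l/2$ orthonormal vectors. Let $\mathbf v$ equal $-e^{-1}$ on the first group and $1$ on the second. Then

$$\frac1l\mathbf v^{\rm T}(\mathbf A_\gamma+\mu\mathbf I)\mathbf v=\frac14(e^{-\gamma}-e^{-1})^2+\Theta(\mu).$$

The regularized matrices at $\gamma$ and at $1$ can therefore agree within a constant factor only if $|\gamma-1|=O(\sqrt\mu)$.

### A. A Norm for Slowly Varying Multipliers

For $\beta>0$ and a finitely supported function $b:\mathbb R^d\to\mathbb C$, put

$$|b|_\beta^2=\sum_{w,w'}\overline{b(w)}\,b(w')\,e^{\beta w\cdot w'}.$$

For $P:\mathbb R^d\times\mathbb R^d\to\mathbb C$, let $[P]_\beta$ be the least $\eta\in[0,\infty]$ such that

$$\Big|\sum_{w,w'}\overline{b(w)}\,b'(w')P(w,w')\Big|\le\eta\,|b|_\beta|b'|_\beta\quad\text{for all }b,b'.$$

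The Fock feature map $\Phi(w)=\bigoplus_{j\ge0}w^{\otimes j}/\sqrt{j!}$ satisfies $\langle\Phi(w),\Phi(w')\rangle=e^{w\cdot w'}$. Thus $[P]_\beta\le\eta$ if and only if

$$P(w,w')=\langle\Phi(\sqrt\beta w),J\Phi(\sqrt\beta w')\rangle\quad\text{for an operator }J\text{ with }\|J\|\le\eta. \tag{4}$$

We use three properties.

**(N1)** The norm $[P]_\beta$ is unchanged by complex conjugation and is nonincreasing in $\beta$. It does not increase when $P$ is replaced by $P(B\cdot,B\cdot)$ for a real contraction $B$. The last two claims hold because $e^{\beta'w\cdot w'}-e^{\beta Bw\cdot Bw'}$ is a positive semidefinite kernel for $\beta'\ge\beta$.

**(N2)** Tensor products in (4) give $[PQ]_{\beta+\beta'}\le[P]_\beta[Q]_{\beta'}$. Hence

$$1+[PQ-1]_{\beta+\beta'}\le(1+[P-1]_\beta)(1+[Q-1]_{\beta'}).$$

**(N3)** For complex $|t|\le\beta$, we have $[e^{tw\cdot w'}-1]_\beta\le|t|/\beta$. Indeed, in (4), let $J$ vanish on the summand $j=0$ and multiply the $j$th summand by $(t/\beta)^j$ for $j\ge1$.

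We write $P_x(w,w')=P(x+w,x+w')$, and $\circ$ denotes the entrywise product.

### B. From Local Bounds to a Global Bound

*Lemma 1:* Let $(x_i)_{i\in S}$ be finitely many points, and let $\mathbf K=[e^{-\|x_i-x_j\|^2/2}]_{i,j\in S}$. Let $\beta\le1/(6k)$. Suppose that $P(x,x')=P(x',x)$ and that $[P_{x_i}]_\beta\le\eta$ for every $i\in S$. Then $\mathbf P=[P(x_i,x_j)]$ satisfies, for all $\mathbf u,\mathbf v\in\mathbb C^S$,

$$|\mathbf u^*(\mathbf P\circ\mathbf K)\mathbf v|\le2\eta\,(\mathbf u^*\mathbf K\mathbf u)^{1/2}(\mathbf v^*\mathbf K\mathbf v)^{(1-1/k)/2}\|\mathbf v\|_1^{1/k}.$$

*Proof:* By (N1), the real and imaginary parts of $P$ each satisfy the hypothesis. It suffices to treat real $P$ and prove the bound without the factor $2$.

Let $\mathcal H$ be the complex RKHS of $e^{-\|x-x'\|^2/2}$. Let $g_a=e^{-\|\cdot-a\|^2/2}$, and let $V$ be the span of all $g_a$, $a\in\mathbb R^d$. These functions are linearly independent, so

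$$Lg_a=P(\cdot,a)\,g_a$$

defines a linear map on $V$.

Fix a point $x=x_i$ and use the coordinate $w$ centered at $x$. For $\theta\in[1/2,1]$, let $\mathcal H_{x,\theta}$ be the RKHS with kernel

$$\exp\big(\theta\,w\cdot w'-\|w\|^2/2-\|w'\|^2/2\big).$$

These spaces increase with $\theta$, the inclusions are contractions, and $\mathcal H_{x,1}=\mathcal H$. Their kernel sections are positive multiples of the functions $g_a$, so $V$ is dense in each. The element

$$F(x+w)=e^{-\|w\|^2/2}\sum_ab'(a)e^{w\cdot a}$$

of $V$ has norm $|b'|_{1/\theta}$ in $\mathcal H_{x,\theta}$. In particular, $g_x$ has norm one in each space.

We claim that

$$\|LF\|_{\mathcal H_{x,\theta+3\beta}}\le\eta\|F\|_{\mathcal H_{x,\theta}}\qquad(F\in V,\ \theta+3\beta\le1). \tag{5}$$

Put $p=\theta/(1-\beta\theta)$, so that $\beta+1/p=1/\theta$ and $\beta+p\le\theta+3\beta$. Multiply the representation (4) of $P_x$ by $e^{w\cdot a}=\langle\Phi(\sqrt p\,w),\Phi(a/\sqrt p)\rangle$. The Cauchy–Schwarz inequality in the tensor product gives, for every $b$,

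$$\Big|\sum_{w,a}\overline{b(w)}\,b'(a)P_x(w,a)e^{w\cdot a}\Big|\le\eta|b|_{\beta+p}|b'|_{\beta+1/p}\le\eta|b|_{\theta+3\beta}|b'|_{1/\theta}.$$

The left side equals $|\sum_w\overline{b(w)}e^{\|w\|^2/2}(LF)(x+w)|$. The dual characterization of the RKHS norm now gives (5).

By (5), $L$ extends continuously to each $\mathcal H_{x_i,1-3\beta}$, with values in $\mathcal H$. Since $P$ is real and symmetric, $\langle G,LF\rangle_{\mathcal H}=\langle LG,F\rangle_{\mathcal H}$ on $V$. By continuity, this identity persists for $F\in\mathcal H_{x_i,1-3\beta}$ and $G\in\mathcal H_{x_j,1-3\beta}$. If $\sum_iF_i=0$ with $F_i\in\mathcal H_{x_i,1-3\beta}$, testing against $G\in V$ shows that $\sum_iLF_i=0$. Thus $L$ is a well-defined symmetric operator on the subspace $\sum_i\mathcal H_{x_i,1-3\beta}$ of $\mathcal H$.

Starting from $\theta=1/2$, we can apply (5) $k$ times, because $3\beta k\le1/2$. This gives $\|L^kg_{x_i}\|_{\mathcal H}\le\eta^k$ for every $i$. Let $\psi=\sum_iv_ig_{x_i}$ and $a_j=\|L^j\psi\|_{\mathcal H}$. Then

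$$a_0^2=\mathbf v^*\mathbf K\mathbf v,\qquad a_k\le\eta^k\|\mathbf v\|_1.$$

Symmetry gives $a_j^2=\langle L^{j-1}\psi,L^{j+1}\psi\rangle\le a_{j-1}a_{j+1}$ for $1\le j<k$. Hence $a_1\le a_0^{1-1/k}a_k^{1/k}$. Finally, $\mathbf u^*(\mathbf P\circ\mathbf K)\mathbf v=\langle\sum_iu_ig_{x_i},L\psi\rangle_{\mathcal H}$, whose modulus is at most $(\mathbf u^*\mathbf K\mathbf u)^{1/2}a_1$. ■

### C. Construction of the Diagonal Scaling

A change of width multiplies the kernel by $e^{-t\|x-x'\|^2/2}$. In high dimension this factor is not close to $1$ in the norm $[\cdot]_\beta$. The next lemma corrects it by a function of each variable separately.

*Lemma 2:* Let $\beta=1/(72k)$, and let $Z\subset\mathbb R^d$ be a nonempty set of at most $e^{2k}$ points. For every complex $t$ with $|t|\le c/k^2$, there is a function $h:\mathbb R^d\to\mathbb C$, real if $t$ is real, such that

$$P(x,x')=h(x)h(x')e^{-t\|x-x'\|^2/2}$$

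has the following property. For every $x$ within distance $\sqrt{32k}$ of $Z$,

$$|h(x)-1|\le Ck^2|t|,\qquad[P_x-1]_{3\beta}\le Ck^2|t|.$$

*Proof:* Let $\rho=4/\beta=288k$ and $\zeta\sim N(0,\rho I)$. Put

$$\tau=\frac{2t}{1+\sqrt{1+4\rho t}},\qquad\lambda=1+\rho\tau.$$

For small $c$ we have $\lambda\tau=t$, $|\tau|\le2|t|$, and $|\lambda|\le2$. Define

$$m_x(\zeta)=\max_{z\in Z}\big\{2(z-x)\cdot\zeta-\|z-x\|^2\big\},\qquad h(x)=\mathbb E\,e^{-\tau m_x(\zeta)/2}.$$

Let $z_0\in Z$ satisfy $\|z_0-x\|^2\le32k$. Bounding the maximum above by a sum and below by the term $z_0$ gives

$$\mathbb Ee^{m_x/(2\rho)}\le|Z|\le e^{2k},\qquad\mathbb Ee^{-m_x/(2\rho)}\le e^{\|z_0-x\|^2/\rho}\le e.$$

Thus $\mathbb Ee^{|m_x|/(2\rho)}\le e^{3k}$. With $a=1/(6\rho k)$, Jensen's inequality gives $\mathbb Ee^{a|m_x|}\le e$. We have $|\tau|\le a$ for small $c$, and convexity then gives $|e^{-\tau m_x/2}-1|\le(|\tau|/a)e^{a|m_x|/2}$. Therefore

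$$\big(\mathbb E|e^{-\tau m_x/2}-1|^2\big)^{1/2}\le\sqrt e\,|\tau|/a\le Ck^2|t|. \tag{6}$$

This proves the bound on $h(x)$.

Next, for every $w$,

$$m_{x+w}(\zeta)=m_x(\zeta+w)-2w\cdot\zeta-\|w\|^2.$$

Shifting the Gaussian variable by $w$ gives

$$h(x+w)=\mathbb E\Big[e^{-\tau m_x(\zeta)/2}\exp\Big(\frac{\lambda\,w\cdot\zeta}\rho-\frac{\lambda\|w\|^2}{2\rho}\Big)\Big]=e^{t\|w\|^2/2}\,U(w),$$

where we used $(\lambda^2-\lambda)/\rho=t$ and set

$$U(w)=\mathbb E\big[e^{-\tau m_x/2}\chi_w\big],\qquad\chi_w=\exp\Big(\frac{\lambda\,w\cdot\zeta}\rho-\frac{\lambda^2\|w\|^2}{2\rho}\Big).$$

The terms in $\|w\|^2$ and $\|w'\|^2$ now cancel exactly:

$$P_x(w,w')=e^{tw\cdot w'}U(w)U(w'). \tag{7}$$

Gaussian integration gives $\mathbb E\chi_w=1$ and $\mathbb E\,\overline{\chi_w}\chi_{w'}=e^{|\lambda|^2w\cdot w'/\rho}$, and $|\lambda|^2/\rho\le\beta$. By (6) and the Cauchy–Schwarz inequality,

$$\Big|\sum_wb(w)(U(w)-1)\Big|\le Ck^2|t|\,|b|_\beta.$$

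Also $|\sum_wb(w)|\le|b|_\beta$. Hence $U(w)-1$ and $U(w')-1$, viewed as functions of $(w,w')$, have $[\cdot]_\beta$-norm at most $Ck^2|t|$. Applying (N2) and (N3) to (7) completes the proof. ■

### D. Proofs of the Theorems

*Proof of Theorem 1:* Put $\delta=k^2\|T\|$ and $r=\sqrt{8k}$. Call $i$ *heavy* if at least $e^{-2k}l$ data points lie within distance $r$ of $x_i$. Let $S$ be the set of heavy indices.

If $i\notin S$, then $l^{-1}\sum_je^{-\|x_i-x_j\|^2/4}\le2e^{-2k}$. Suppose that a matrix $\mathbf G$ vanishes on $S\times S$ and satisfies $|G_{ij}|\le l^{-1}e^{-\|x_i-x_j\|^2/8}$. Its squared Frobenius norm is at most $4e^{-2k}$, so

$$\|\mathbf G\|\le2e^{-k}\le\mu. \tag{8}$$

Let $\mathbf A_S$ agree with $\mathbf A$ on $S\times S$ and vanish elsewhere. By (8),

$$\mathbf A_S+\mu\mathbf I\preceq2(\mathbf A+\mu\mathbf I). \tag{9}$$

If $S$ is empty, take $\mathbf D=\mathbf I$ and pass to the last paragraph of the proof. Otherwise, let $Z$ be a maximal set of heavy points with pairwise distances greater than $2r$. Their balls of radius $r$ are disjoint, so $|Z|\le e^{2k}$. Every heavy point is within $2r=\sqrt{32k}$ of $Z$.

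Splitting the real and imaginary parts of $T$ into positive and negative parts, write $T=\sum_jt_jB_j^2$ with at most four terms. Here $|t_j|=\|T\|$, the $B_j$ are real symmetric contractions, and the $t_j$ are real if $T$ is real. Apply Lemma 2 to $t_j$ and $B_jZ$ to obtain $h_j$. Put $h(x)=\prod_jh_j(B_jx)$ and

$$P(x,x')=h(x)h(x')\exp\big(-\tfrac12(x-x')^{\rm T}T(x-x')\big).$$

By (N1) and (N2), every $i\in S$ satisfies $|h(x_i)-1|\le C\delta$ and $[P_{x_i}-1]_{1/(6k)}\le C\delta$.

Set $D_{ii}=h(x_i)$ for $i\in S$ and $D_{ii}=1$ otherwise. On $S\times S$, the matrix $\mathbf D\mathbf A(T)\mathbf D-\mathbf A$ has entries $(P(x_i,x_j)-1)A_{ij}$. Call this block $\mathbf W$, and write $\|\mathbf v\|_S^2=\mathbf v^*(\mathbf A_S+\mu\mathbf I)\mathbf v$. Since $\|\mathbf v\|_1^2\le(l/\mu)\|\mathbf v\|_S^2$, Lemma 1 applied to $P-1$ gives

$$|\mathbf u^*\mathbf W\mathbf v|\le C\delta\,\mu^{-1/(2k)}\|\mathbf u\|_S\|\mathbf v\|_S\le C\delta\,\|\mathbf u\|_S\|\mathbf v\|_S.$$

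By (9), $\|(\mathbf A+\mu\mathbf I)^{-1/2}\mathbf W(\mathbf A+\mu\mathbf I)^{-1/2}\|\le C\delta$.

Since $\|T\|\le1/2$, the entries of $\mathbf D\mathbf A(T)\mathbf D-\mathbf A$ outside $S\times S$ have modulus at most $C\delta\,l^{-1}e^{-\|x_i-x_j\|^2/8}$. By (8), they form a matrix of norm at most $C\delta\mu$. The matrix $\mu(\mathbf D^2-\mathbf I)$ obeys the same bound. Hence the matrix $\mathbf E$ defined by (3) has norm at most $C\delta$. ■

*Proof of Theorem 2:* Write $\gamma=|\gamma|e^{\mathrm i\phi}$, and multiply the data by $\sqrt{2|\gamma|}$. Then $\mathbf A_\gamma=\mathbf A(T)$ with $T=(e^{\mathrm i\phi}-1)I$. For small $c_1$, Theorem 1 applies with $\|\mathbf D-\mathbf I\|,\|\mathbf E\|\le1/5$. Inverting (3) gives

$$\mathbf R_\gamma=\mathbf D\,\mathbf R_{|\gamma|}^{1/2}(\mathbf I+\mathbf E)^{-1}\mathbf R_{|\gamma|}^{1/2}\,\mathbf D. \tag{10}$$

Since $\|\mathbf R_{|\gamma|}\|\le1$, the norm is at most $(6/5)^2(5/4)<2$. ■

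Theorem 1 also covers anisotropic widths and the hinge loss. For labels $y_i=\pm1$, let $\mathcal C_{\rm svm}$ be the minimum in (1) with the square loss replaced by $(1-y_if(x_i))_+$.

*Corollary 1:* If $T$ is real and $\|T\|\le c/k^2$, then replacing $\mathbf A$ by $\mathbf A(T)$ changes $\mathcal C_{\rm ree}$ by $O(M^2k^2\|T\|)$ and $\mathcal C_{\rm svm}$ by $O(k^2\|T\|)$.

*Proof:* The first claim follows by inverting (3) as in (10). For the second, duality gives

$$\mathcal C_{\rm svm}=\max_{\mathbf a\in[0,1]^l}\frac1l\Big\{\sum_ia_i-\frac{(\mathbf a\circ\mathbf y)^{\rm T}\mathbf A(\mathbf a\circ\mathbf y)}{4\mu}\Big\}.$$

Let $\delta=C_0k^2\|T\|\le1/5$. By (3), $\mathbf D\mathbf A(T)\mathbf D\preceq(1+\delta)\mathbf A+3\delta\mu\mathbf I$. If $\mathbf a$ is optimal for $\mathbf A$, then $\mathbf D\mathbf a/(1+\delta)$ is feasible, and its value for $\mathbf A(T)$ is at least $\mathcal C_{\rm svm}-3\delta$. Exchanging the two kernels gives the reverse inequality. ■

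For example, all $d$ length scales of an anisotropic kernel may be rounded simultaneously to relative precision $\varepsilon/k^2$, whatever the value of $d$.

## VI. Approximate Kernel Selection Algorithms

In Sections VI-A and VI-B, the width ranges over $[\gamma_{\min},\gamma_{\max}]$, and $\Lambda=\log(\gamma_{\max}/\gamma_{\min})>0$.

### A. Selection on a Fixed Grid

*Theorem 3:* Let $\mathcal C=\mathcal C_{\rm ree}$ and $B=2M^2$, or let $\mathcal C=\mathcal C_{\rm ipe}$ and $B=4M^2+9\sigma^2$. Let $\Gamma$ be a geometric grid that contains both endpoints and has logarithmic spacing at most $2\omega\sqrt\varepsilon$. Then, for every data set,

$$\min_{\gamma\in\Gamma}\mathcal C(\gamma)\le\min_{\gamma_{\min}\le\gamma\le\gamma_{\max}}\mathcal C(\gamma)+\varepsilon B.$$

Such a grid needs only $O(1+\Lambda k^2/\sqrt\varepsilon)$ points.

*Proof:* By (1), (2), and Theorem 2, $F(s)=\mathcal C(e^s)$ is analytic and bounded by $B$ for $|\operatorname{Im}s|\le\omega$. Cauchy's estimate gives $|F''|\le2B/\omega^2$ on the real line. A minimizer is either an endpoint or a zero of $F'$. In the second case, a grid point lies within $\omega\sqrt\varepsilon$ of it, and Taylor's theorem gives the bound. ■

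Suppose that the criterion is evaluated on $\Gamma$ with error at most $\eta$, for instance by an algorithm of [1]. The selected width is then within $\varepsilon B+2\eta$ of the optimum over the whole interval.

### B. Recovery of the Whole Solution Path

**Algorithm 1: Interpolated Kernel Selection**

**Input:** the data, $\mu$, $[\gamma_{\min},\gamma_{\max}]$, and $\varepsilon\in(0,1]$.

1. Split $[\log\gamma_{\min},\log\gamma_{\max}]$ into $\lceil\Lambda/\omega\rceil$ equal intervals.
2. Put $n=\lceil\log_4(3/\varepsilon)\rceil$, and place $n+1$ Chebyshev points $\log\gamma_j$ in each interval.
3. Compute $\mathbf r_j=\mathbf R_{\gamma_j}\mathbf y$ for every $j$.
4. Define $\tilde{\mathbf r}(\gamma)=\sum_jw_j(\gamma)\mathbf r_j$, using the Lagrange weights $w_j(\gamma)$ of the interval that contains $\log\gamma$.
5. **Return** a minimizer of the piecewise polynomial $\mathbf y^{\rm T}\tilde{\mathbf r}(\gamma)/l$ in $\log\gamma$.

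*Theorem 4:* Algorithm 1 solves $O((1+\Lambda k^2)\log(2/\varepsilon))$ linear systems. Its nodes and weights do not depend on the data, and

$$\Big\|\mathbf R_\gamma-\sum_jw_j(\gamma)\mathbf R_{\gamma_j}\Big\|\le\varepsilon\qquad\text{for all }\gamma\in[\gamma_{\min},\gamma_{\max}]. \tag{11}$$

The returned width minimizes $\mathcal C_{\rm ree}$ up to $2\varepsilon M^2$. For every $\gamma$ in the range, the predictor with coefficients $\tilde{\mathbf r}(\gamma)/(\mu l)$ differs from $f_\gamma$ by at most $\varepsilon M/\mu$ at every point of $\mathbb R^d$.

*Proof:* We use the following classical bound [14, Thm. 8.2]. If a function is analytic and bounded by $B$ in the Bernstein ellipse with parameter $\varrho>1$, its Chebyshev interpolant of degree $n$ has uniform error at most $4B\varrho^{-n}/(\varrho-1)$.

Each interval has half-length at most $\omega/2$, so its ellipse with $\varrho=4$ lies in the strip $|\operatorname{Im}s|<\omega$. Apply the bound with $B=2$ to $\mathbf u^*\mathbf R_{e^s}\mathbf v$ for all unit vectors $\mathbf u,\mathbf v$. This gives (11).

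By (11), the interpolated criterion has error at most $\varepsilon M^2$. The coefficient vector has $\ell_1$ error at most $\sqrt l\cdot\varepsilon\sqrt lM/(\mu l)=\varepsilon M/\mu$, and the kernel is bounded by one. ■

Because the cost is logarithmic in $1/\varepsilon$, the factor $1/\mu$ in the prediction error costs only a logarithm. Hold-out and cross-validation curves can therefore also be computed over the whole range from polylogarithmically many trainings per fold and per octave.

### C. Selection Over All Widths

Data may contain arbitrarily many distance scales, so no range of widths can be fixed in advance. We now remove the dependence on $\Lambda$. Let $p_i(r)$ be the fraction of data points at distance at most $r$ from $x_i$.

**Algorithm 2: Candidate Widths for $(0,\infty)$**

**Input:** $x_1,\dots,x_l$, $\mu$, and $\varepsilon\in(0,1/2]$.

1. Put $\nu=\varepsilon^2\mu$ and $\Psi(r)=l^{-1}\sum_i\log\max\{p_i(r),\nu\}$.
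2. Find the positive jump points $r_1<\dots<r_J$ of $\lfloor\Psi(r)/\varepsilon\rfloor$.
3. On each window $\{\gamma:\nu^2\le\gamma r_j^2\le\nu^{-2}\}$, place the grid of Theorem 3.
4. **Return** the union $\Gamma$ of these grids and $\{1\}$.

The jump points are found by sorting the pairwise distances, in time $O(l^2(d+\log l))$.

*Theorem 5:* Algorithm 2 returns $O(\varepsilon^{-3/2}\log^4(e/(\varepsilon\mu)))$ widths. For every $\mathbf y\in[-M,M]^l$,

$$\min_{\gamma\in\Gamma}\mathcal C_{\rm ree}(\gamma)\le\inf_{\gamma>0}\mathcal C_{\rm ree}(\gamma)+C\varepsilon M^2.$$

*Proof:* The function $\Psi$ is nondecreasing with values in $[\log\nu,0]$, so $J\le1+\varepsilon^{-1}\log(1/\nu)$. Each window has logarithmic length $4\log(1/\nu)$. This gives the count.

We may assume that $M=1$ and that $\varepsilon$ is below a small absolute constant. Theorem 3 handles widths inside the windows. With $r_0=0$ and $r_{J+1}=\infty$, any other width lies in a gap

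$$\{\gamma>0:\gamma r_j^2\le\nu^2,\ \gamma r_{j+1}^2\ge\nu^{-2}\}.$$

The gap contains a candidate, namely an endpoint of a window, or $1$ if $J=0$. It suffices to show that the criterion differs by $O(\varepsilon)$ between any two widths in the gap.

Put $a=r_j$ and $b=r_{j+1}/2$, taking $b$ finite and sufficiently large if $j=J$. Both widths satisfy $\gamma a^2\le\nu^2$ and $\gamma b^2\ge\nu^{-2}/4$. Thus $a\le b/8$, the kernel is at most $\nu^2$ beyond distance $b/3$, and $\Psi(b)-\Psi(a)\le\varepsilon$. We divide the indices into three classes.

- An index is *bad* if $\max\{p_i(b),\nu\}\ge2\max\{p_i(a),\nu\}$. The fraction of bad indices is at most $\varepsilon/\log2$.
- It is *sparse* if it is not bad and $p_i(a)<\nu$. Then $p_i(b)<2\nu$.
- It is *core* otherwise. Then $p_i(a)\ge\nu$ and $p_i(b)<2p_i(a)$.

Choose as centers a maximal set of core points with pairwise distances greater than $2a$. There are at most $1/\nu$ centers. Any two are more than $b-a$ apart, since otherwise the one with smaller $p_i(a)$ would have $p_i(b)\ge2p_i(a)$. Their kernel matrix is therefore within $\nu$ of the identity.

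Assign every core point to a center $z$ within distance $2a$, and let $I_z$ be the resulting cluster. Define the following quantity, which is the same for both widths:

$$\mathcal C_*=\frac1l\sum_{i\text{ sparse}}y_i^2+\sum_z\min_{w_z\in\mathbb R}\Big\{\frac1l\sum_{i\in I_z}(y_i-w_z)^2+\mu w_z^2\Big\}.$$

We show that $\mathcal C_{\rm ree}(\gamma)=\mathcal C_*+O(\varepsilon)$.

For the upper bound, use the minimizing $w_z$ and put $f=\sum_zw_z\kappa_\gamma(z,\cdot)$. We have $|w_z|\le\min\{1,|I_z|/(\mu l)\}$ and $\|f\|^2\le(1+\nu)\sum_zw_z^2$. Every point is within $b/3$ of at most one center. Hence $|f|\le1+\nu$ everywhere, and $f=w_z+O(\nu)$ on $I_z$. If a sparse point is within $b/3$ of $z$, its ball of radius $b$ contains $I_z$, so $|w_z|\le2\nu/\mu=2\varepsilon^2$. Thus $f=O(\varepsilon^2)$ at sparse points. Substituting $f$ into (1) gives $\mathcal C_{\rm ree}(\gamma)\le\mathcal C_*+O(\varepsilon)$.

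For the lower bound, let $f$ attain (1), so that $\mu\|f\|^2\le1$. The sparse block of $\mathbf A_\gamma$ has row sums at most $3\nu$. Hence

$$\frac1l\sum_{i\text{ sparse}}f(x_i)^2\le3\nu\|f\|^2\le3\varepsilon^2.$$

For $i\in I_z$, we have $|f(x_i)-f(z)|\le\sqrt{8\gamma}\,a\|f\|\le3\varepsilon^2$. Also $\sum_zf(z)^2\le(1+\nu)\|f\|^2$. Discard the bad terms in (1) and take $w_z=f(z)$ in $\mathcal C_*$. The triangle inequality gives $\sqrt{\mathcal C_*}\le\sqrt{\mathcal C_{\rm ree}(\gamma)}+O(\varepsilon)$, and both quantities are at most one. ■

## VII. Lower Bounds

Throughout this section, $M=1$ and $\mu$ is smaller than an absolute constant.

*Theorem 6:* Let $\varepsilon\le1/30$. Suppose that a fixed set $\Gamma\subset[\gamma_{\min},\gamma_{\max}]$ contains, for every data set, a width at which $\mathcal C_{\rm ree}$ is within $\varepsilon$ of its minimum over the interval. Then

$$|\Gamma|\ge c\Lambda k/\sqrt\varepsilon-1.$$

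Moreover, the angle $\omega$ in Theorem 2 cannot exceed $C/k$.

*Proof:* On the cube $\{0,\sqrt b\}^n$, the kernel matrix is the $n$th tensor power of the $2\times2$ matrix with diagonal $1$ and off-diagonal $e^{-\gamma b}$. Take two cubes, and repeat points so that each carries half of the data. Label the first by $1$ and the second by the parity function with values $\pm1$. The label vectors are eigenvectors of the two diagonal blocks of $\mathbf A_\gamma$, with eigenvalues

$$\lambda_1=\frac12\Big(\frac{1+e^{-\gamma b_1}}2\Big)^{n_1},\qquad\lambda_2=\frac12\Big(\frac{1-e^{-\gamma b_2}}2\Big)^{n_2}.$$

Take $n_1=\lceil\log_{3/4}(18\mu)\rceil$ and $n_2=\lceil\log_{1/4}(18\mu)\rceil$. Choose $b_1,b_2$ so that $\lambda_1=\lambda_2=9\mu$ at $\gamma=1$. Both $b_j$ tend to $\log2$ as $\mu\to0$.

As the cubes move apart, $\mathcal C_{\rm ree}(e^s)$ converges with its derivatives, uniformly on bounded intervals, to

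$$F(s)=\frac{\varphi(z_1(s))+\varphi(z_2(s))}2,\qquad\varphi(z)=\frac1{1+e^z},\quad z_j=\log\frac{\lambda_j}\mu.$$

Here $z_1$ is decreasing and $z_2$ is increasing. For $|s|\le1$, we have $|z_j'|=\Theta(k)$ and $|z_j''|=O(k)$.

The set $I=\{s:z_1,z_2\ge\log2\}$ is thus an interval of length $O(1/k)$ that contains $0$. On $I$, both $z_j$ are bounded, so $\varphi''(z_j)\ge c$. It follows that $F''\ge ck^2-Ck\ge ck^2/2$ on $I$. Outside $I$ we have $F>1/6$, whereas $F(0)=1/10$. Hence $\{F\le\min F+2\varepsilon\}$ is an interval of length $O(\sqrt\varepsilon/k)$.

Rescaling the data translates this interval arbitrarily. We can separate the cubes so far that the criterion is within $\varepsilon/2$ of the translated $F$ on the whole range. The set $\log\Gamma$ can therefore leave no gap longer than $C\sqrt\varepsilon/k$, which proves the first claim. The second follows by comparing $F''(0)\ge ck^2$ with Cauchy's estimate $|F''|\le4/\omega^2$. ■

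The next result shows that Theorem 3 is not a consequence of smoothness of the kernel.

*Theorem 7:* Let $\mathcal C(\gamma)$ be the criterion (1) for the kernel $(\kappa_\gamma+\kappa_{2\gamma})/2$. For every $\gamma_0\in[1,2]$, there is a data set such that

$$\mathcal C(\gamma)\ge\mathcal C(\gamma_0)+c\qquad\text{for all }\gamma\in[1,2]\text{ with }|\gamma-\gamma_0|\ge C\mu^{1/4}.$$

Hence a fixed grid on $[1,2]$ needs $\Omega(\mu^{-1/4})$ points to reach a sufficiently small constant accuracy.

*Proof:* Let $\delta=c_2\mu^{1/4}$ and $\eta=C_2\mu^{1/4}$, where $c_2$ is small and $C_2$ is then chosen large. Take $l\ge C/\mu$ points, divided equally among eight types $(u,z)\in\{1,2,3,4\}\times\{\pm1\}$. Write

$$q=e^{-\gamma u},\qquad q_0=e^{-\gamma_0u},\qquad\xi=q_0+\eta z.$$

With orthonormal vectors $e_0,\dots,e_l$, define

$$x_i=\delta\xi_ie_0+(u_i-\delta^2\xi_i^2)^{1/2}e_i,\qquad y_i=z_ie^{-\gamma_0u_i}.$$

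Then $\|x_i\|^2=u_i$, and $x_i\cdot x_j=\delta^2\xi_i\xi_j$ for $i\ne j$. Let $\mathbf K^0$ have entries

$$\tfrac12q_iq_j(1+2\gamma\delta^2\xi_i\xi_j)+\tfrac12q_i^2q_j^2(1+4\gamma\delta^2\xi_i\xi_j).$$

Expanding the exponentials shows that $\mathbf K-\mathbf K^0$ is positive semidefinite, with norm at most $C(\delta^4l+1)\le\mu l$. The criterion $\mathcal C^0$ of $\mathbf K^0$ therefore satisfies $\mathcal C^0/2\le\mathcal C\le\mathcal C^0$.

The value $\mathcal C^0$ is the minimum in (1) over the functions

$$f=a_1q+a_2q^2+a_3\xi q+a_4\xi q^2,$$

with $\|f\|^2$ replaced by $2a_1^2+2a_2^2+a_3^2/(\gamma\delta^2)+a_4^2/(2\gamma\delta^2)$.

Let $Y=l^{-1}\sum_iy_i^2\ge e^{-4}/4$. At $\gamma=\gamma_0$, the choice $a_3=-a_2=1/\eta$ and $a_1=a_4=0$ fits the labels exactly. Hence $\mathcal C(\gamma_0)\le3\mu/(\eta\delta)^2\le Y/10$.

For general $\gamma$, write $f=f_++zf_-$, where

$$f_+=a_1q+(a_2+a_3)q^2+a_3(\gamma-\gamma_0)g+a_4q_0q^2,\qquad f_-=\eta(a_3q+a_4q^2).$$

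Here $g=(q_0q-q^2)/(\gamma-\gamma_0)$, extended by $uq^2$ at $\gamma=\gamma_0$. A nonzero real exponential polynomial of total order four has at most three real zeros. The functions $q,q^2,g,q_0q^2$ are therefore linearly independent on $\{1,2,3,4\}$. By compactness, this holds uniformly in $(\gamma,\gamma_0)\in[1,2]^2$. In the root mean square norm,

$$\|f_+\|\ge c|\gamma-\gamma_0|(|a_3|+|a_4|)\ge2\|f_-\|\qquad\text{if }|\gamma-\gamma_0|\ge C\eta.$$

The empirical loss is then

$$\|f_+\|^2+\|q_0-f_-\|^2\ge4\|f_-\|^2+(\sqrt Y-\|f_-\|)^2\ge4Y/5.$$

Thus $\mathcal C(\gamma)\ge2Y/5$, which proves the first claim. For the second, place $\gamma_0$ in the middle of the largest gap of the grid. ■

## VIII. Conclusion

We proved that Gaussian kernel selection over a continuum reduces to polylogarithmically many candidates, for all data and in all dimensions. The reason is that a small change of the metric acts on the regularized kernel matrix as a diagonal scaling combined with a small spectral perturbation. This gives a zero-free sector, a guarantee for grid search, and an exponentially accurate representation of the solution path. The grid guarantee already fails for the average of two Gaussians. One logarithmic factor remains open: the largest possible angle of the sector lies between $c/\log^2(1/\mu)$ and $C/\log(1/\mu)$.

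## References

[1] L. Ding, S. Liao, Y. Liu, L. Liu, F. Zhu, Y. Yao, L. Shao, and X. Gao, "Approximate kernel selection via matrix approximation," *IEEE Trans. Neural Netw. Learn. Syst.*, 2020, doi: 10.1109/TNNLS.2019.2958922.

[2] C.-W. Hsu, C.-C. Chang, and C.-J. Lin, "A practical guide to support vector classification," Tech. Rep., National Taiwan Univ., 2003.

[3] I. Steinwart, D. Hush, and C. Scovel, "An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels," *IEEE Trans. Inf. Theory*, vol. 52, no. 10, pp. 4635–4643, 2006.

[4] M. Eberts and I. Steinwart, "Optimal learning rates for least squares SVMs using Gaussian kernels," in *Proc. Adv. Neural Inf. Process. Syst.*, 2011.

[5] S. Page and S. Grünewälder, "The Goldenshluger–Lepski method for constrained least-squares estimators over RKHSs," arXiv:1811.01061.

[6] R. A. Meyer and C. Musco, "The statistical cost of robust kernel hyperparameter tuning," arXiv:2006.08035.

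[7] G. Wang, D.-Y. Yeung, and F. H. Lochovsky, "A kernel path algorithm for support vector machines," in *Proc. Int. Conf. Mach. Learn.*, 2007.

[8] J. Giesen, S. Laue, and P. Wieschollek, "Robust and efficient kernel hyperparameter paths with guarantees," in *Proc. Int. Conf. Mach. Learn.*, 2014.

[9] D. Kressner, J. Latz, S. Massei, and E. Ullmann, "Certified and fast computations with shallow covariance kernels," *Found. Data Sci.*, vol. 2, no. 4, 2020.

[10] B. Fornberg and G. Wright, "Stable computation of multiquadric interpolants for all values of the shape parameter," *Comput. Math. Appl.*, vol. 48, pp. 853–867, 2004.

[11] C. Musco and C. Musco, "Recursive sampling for the Nyström method," in *Proc. Adv. Neural Inf. Process. Syst.*, 2017.

[12] V. Bargmann, "On a Hilbert space of analytic functions and an associated integral transform, Part I," *Commun. Pure Appl. Math.*, vol. 14, pp. 187–214, 1961.

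[13] B. Landa, R. R. Coifman, and Y. Kluger, "Doubly stochastic normalization of the Gaussian kernel is robust to heteroskedastic noise," *SIAM J. Math. Data Sci.*, vol. 3, no. 1, pp. 388–413, 2021.

[14] L. N. Trefethen, *Approximation Theory and Approximation Practice*. Philadelphia, PA, USA: SIAM, 2013.
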